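# A Short Proof of Exact Low-rank Matrix Recovery via $M_p$-Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Low-rank matrix recovery (LMR) asks for a matrix of small rank from a few linear measurements. Kong and Xiu proved that $M_p$-minimization $(0<p<1)$ recovers every matrix of rank at most $r$ if, for some positive integer $k$, the restricted isometry constants satisfy $\sqrt2\,\delta_{\max\{r+\frac32k,2k\}}+\theta\,\delta_{2r+k}<\theta$, where $\theta=(\frac{k}{2r})^{\frac1p-\frac12}$. We give a short, self-contained proof. Apart from the singular value decomposition, the only matrix theorem it uses is eigenvalue interlacing under a rank-one perturbation. The proof also lowers the two orders in the condition to $\max\{r+k,2k\}$ and $\max\{r,k\}$.

**AMS Subject Classification:** 15A18, 15A42, 90C26

## 1 Introduction

In *low-rank matrix recovery* (LMR), one is given a linear transformation $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^s$ and the data $b=\mathcal AW$, and one seeks the unknown low-rank matrix $W$. The natural model is

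$$\min\ \operatorname{rank}(X)\quad\text{s.t.}\ \ \mathcal AX=b. \tag{1}$$

After transposing if necessary, assume $m\le n$, and let $\sigma_1(X)\ge\dots\ge\sigma_m(X)$ be the singular values of $X$. Since (1) is NP-hard, it is often replaced by *$M_p$-minimization* (or Schatten $p$-minimization), with $0<p\le1$:

$$\min\ \|X\|_p^p:=\sum_i\sigma_i^p(X)\quad\text{s.t.}\ \ \mathcal AX=b. \tag{2}$$

The case $p=1$ is nuclear norm minimization [15]. On diagonal matrices, LMR becomes *sparse signal recovery* (SSR), and (2) becomes the $l_p$-minimization studied in [5, 7]:

$$\min\ \sum_i|x_i|^p\quad\text{s.t.}\ \ Ax=b. \tag{3}$$

Recovery guarantees are commonly expressed through the *restricted isometry property* (RIP) [4, 15]. The constant $\delta_l$ is the least $\delta\ge0$ such that

$$(1-\delta)\|X\|_F^2\le\|\mathcal AX\|^2\le(1+\delta)\|X\|_F^2\qquad\text{whenever }\operatorname{rank}(X)\le l,$$

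where $\|\cdot\|_F$ is the Frobenius norm. It is nondecreasing in $l$. For positive integers $r\le m$ and $k$, we write throughout

$$q:=\frac1p-\frac12,\qquad\theta:=\Big(\frac k{2r}\Big)^q.$$

The main theorem of Kong and Xiu [11, Theorem 2.1] says that if $0<p<1$, $\operatorname{rank}(W)\le r$, and

$$\sqrt2\,\delta_{\max\{r+\frac32k,\,2k\}}+\theta\,\delta_{2r+k}<\theta \tag{4}$$

for some $k\le m-r$, then $W$ is the only minimizer of (2).

Their proof cuts the error matrix into $3\times3$ blocks adapted to $W$. It applies an additivity lemma and the matrix triangle inequality for $\|\cdot\|_p^p$, a nontrivial theorem that is taken as known. It then decomposes a corner block, splits the leading part of the error in two, and balances the ranks of the two pieces. Oymak, Mohan, Fazel and Hassibi [14, Theorem 3] provide a way around the block decomposition: using an inequality of Uchiyama [16], they reduce rank-$r$ recovery to the recovery of $2r$-sparse vectors. One can then finish with the vector argument of [11], which still contains the splitting and balancing.

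The authors of [14] also observed that $2r$ could be replaced by $r$ if the following inequality held:

$$\sum_i|\sigma_i^p(B)-\sigma_i^p(C)|\le\|B-C\|_p^p. \tag{5}$$

This is now known as the *concave Mirsky inequality*. Yue and So [17] obtained it from perturbation expansions and a minimization over the orthogonal group. Audenaert [1] derived a more general form from the Thompson–Freede inequalities. Foucart [6] gave a simplified proof; see also [12]. RIP consequences appear in [13, 17].

This paper rests on two observations. First, the left side of (5) satisfies the triangle inequality, so it is enough to prove (5) when $B-C$ has rank one. That case follows from interlacing in a few lines. Second, once (5) is available, the most basic RIP estimate already produces the constant in (4), because $2^{1/p}r^q=\sqrt2\,(2r)^q$. The block decomposition, the splitting and the balancing all disappear, and no inequality for $M_p$-norms has to be quoted.

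Several ingredients are borrowed. Adding rank-one perturbations one at a time is a standard device for the spectral shift function (cf. [10]), and comparing two symmetric matrices through the trace of a common upper bound is classical. The passage from (5) to inequality (9) below is that of [14, 17]. The RIP estimate is an $l_p$ version of the textbook argument for $\delta_{2r}<1/3$ [8, Theorem 6.9], with the block bound used in [7, 11]. We have not seen our proof of (5) elsewhere, but we have not compared it with the full texts of [6, 12].

Section 2 contains the whole proof. Section 3, which the main theorem does not need, derives a known uniform bound for SSR and LMR.

## 2 The main results

We prove the theorem of Kong and Xiu in the following stronger form.

**Theorem 2.1** *Suppose that $0<p\le1$, $\operatorname{rank}(W)\le r$ and $b=\mathcal AW$. Let $k$ be a positive integer and put $h:=\max\{r,k\}$. If*

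$$\sqrt2\,\delta_{h+k}+\theta\,\delta_h<\theta, \tag{6}$$

*then $W$ is the only minimizer of (2). In particular, this conclusion holds under (4).*

Condition (4) implies (6) because $h\le2r+k$ and $h+k=\max\{r+k,2k\}$. For odd $k$, this is true whichever way the order $r+\frac32k$ is rounded.

We use the following interlacing theorem [9, Section 4.3]. If $M$ is a real symmetric $N\times N$ matrix and $S=M+txx^T$ with $t\ge0$, then their eigenvalues satisfy

$$\lambda_1(S)\ge\lambda_1(M)\ge\lambda_2(S)\ge\lambda_2(M)\ge\dots\ge\lambda_N(S)\ge\lambda_N(M). \tag{7}$$

**Lemma 2.2** *For $B,C\in\mathbb R^{m\times n}$ and $0<p\le1$,*

$$d(B,C):=\sum_{i=1}^m|\sigma_i^p(B)-\sigma_i^p(C)|\le\|B-C\|_p^p.$$

**Proof.** Pass from $C$ to $B$ by adding the terms of a singular value decomposition (SVD) of $B-C$ one at a time. Since $d$ satisfies the triangle inequality, it suffices to show that $d(B,C)\le t^p$ when $B-C=tuv^T$, with $t\ge0$ and unit vectors $u,v$.

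Let $\alpha_i$ be the smaller and $\beta_i$ the larger of $\sigma_i(B)$ and $\sigma_i(C)$. With the unit vectors $x=\frac1{\sqrt2}\binom uv$ and $y=\frac1{\sqrt2}\binom u{-v}$, we have

$$S:=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}+tyy^T=\begin{pmatrix}0&C\\C^T&0\end{pmatrix}+txx^T.$$

The two block matrices have eigenvalues $\pm\sigma_i(B)$ and $\pm\sigma_i(C)$ respectively, together with $n-m$ zeros. Apply (7) to both. The first $m$ eigenvalues of $S$ are at least $\beta_1,\dots,\beta_m$, the last $m$ are at least $-\alpha_m,\dots,-\alpha_1$, and the others are nonnegative. This gives the first relation below, and the second is read directly from (7):

$$\sum_i(\beta_i-\alpha_i)\le\operatorname{trace}S=t,\qquad\beta_{i+1}\le\lambda_{i+1}(S)\le\alpha_i\quad(i<m). \tag{8}$$

Thus the intervals $[\alpha_i,\beta_i]\subset[0,\infty)$ have total length at most $t$ and disjoint interiors. Slide them to the left until they lie end to end starting at $0$. By concavity, the increment of $\tau\mapsto\tau^p$ over each interval does not decrease. The new increments telescope to at most $t^p$, so $d(B,C)=\sum_i(\beta_i^p-\alpha_i^p)\le t^p$. □

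The second lemma is the usual polarization bound [2, 3].

**Lemma 2.3** *If $\langle B,C\rangle=0$ and $\operatorname{rank}(B)+\operatorname{rank}(C)\le l$, then $|\langle\mathcal AB,\mathcal AC\rangle|\le\delta_l\|B\|_F\|C\|_F$.*

**Proof.** We may assume $\|B\|_F=\|C\|_F=1$. Both numbers $\|\mathcal A(B\pm C)\|^2$ then lie in $[2-2\delta_l,\,2+2\delta_l]$, and their difference is $4\langle\mathcal AB,\mathcal AC\rangle$. □

**Proof of Theorem 2.1.** Suppose that $\mathcal AZ=0$ and $\|W+Z\|_p\le\|W\|_p$. We must show that $Z=0$.

Take an SVD $Z=\sum_iz_iu_iv_i^T$ with $z_1\ge z_2\ge\cdots\ge0$, where terms with $i>m$ are read as zero. Let $H$ be the sum of the first $h$ terms, and let $T_1,T_2,\dots$ be the sums of the successive groups of $k$ terms that follow. Thus $Z=H+\sum_{j\ge1}T_j$, with mutually orthogonal summands. Since $h\ge k$, we may also define $T_0$ as the sum of the last $k$ terms of $H$.

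*Step 1: bounding the tail.* Lemma 2.2, applied to $Z$ and $-W$, gives

$$\|W\|_p^p\ge\|W+Z\|_p^p\ge\sum_{i\le r}\big(\sigma_i^p(W)-z_i^p\big)+\sum_{i>r}z_i^p.$$

Cancelling $\|W\|_p^p$, we get

$$\sum_{i>r}z_i^p\le\sum_{i\le r}z_i^p. \tag{9}$$

By Hölder's inequality and $h\ge r$, it follows that

$$\|Z\|_p\le\Big(2\sum_{i\le r}z_i^p\Big)^{1/p}\le2^{1/p}r^q\|H\|_F=\sqrt2\,(2r)^q\|H\|_F.$$

For $j\ge1$, the $p$-th power of each singular value of $T_j$ is at most the average $\|T_{j-1}\|_p^p/k$. Hence $\|T_j\|_F\le k^{-q}\|T_{j-1}\|_p$, and since $p\le1$,

$$\sum_{j\ge1}\|T_j\|_F\le k^{-q}\Big(\sum_{j\ge0}\|T_j\|_p^p\Big)^{1/p}\le k^{-q}\|Z\|_p\le\frac{\sqrt2}{\theta}\|H\|_F. \tag{10}$$

*Step 2: applying the RIP.* From $\mathcal AZ=0$, Lemma 2.3 and (10),

$$(1-\delta_h)\|H\|_F^2\le\|\mathcal AH\|^2=-\sum_{j\ge1}\langle\mathcal AH,\mathcal AT_j\rangle\le\frac{\sqrt2\,\delta_{h+k}}{\theta}\|H\|_F^2.$$

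By (6), this forces $H=0$. So $z_1=0$, and therefore $Z=0$. □

The choice $k=2r$ makes $\theta=1$ and removes $p$ from the condition. The result contains [11, Theorem 2.5].

**Theorem 2.4** *Suppose that $\operatorname{rank}(W)\le r$ and $b=\mathcal AW$. If $\delta_{2r}+\sqrt2\,\delta_{4r}<1$, and in particular if $\delta_{4r}<\sqrt2-1$, then $W$ is the only minimizer of (2) for every $p\in(0,1]$.*

## 3 Uniform bound for SSR and LMR

For a matrix $A\in\mathbb R^{s\times m}$, the constant $\delta_l$ is defined using vectors with at most $l$ nonzero entries. Kong and Xiu [11, Theorem 3.2] showed that $\delta_{2r}<\sqrt2-1$ suffices for SSR. Given (9), the argument of Candès [2] proves this for vectors and matrices together. The statement is not new, and better constants are known [7, 13].

**Theorem 3.1** *Suppose that $0<p\le1$ and $\delta_{2r}<\sqrt2-1$. Then every $W$ of rank at most $r$ is the only minimizer of (2) with $b=\mathcal AW$. In the vector setting, every $w$ with at most $r$ nonzero entries is the only minimizer of (3) with $b=Aw$.*

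**Proof.** Use the notation of the proof of Theorem 2.1 with $k=h=r$, and put $G:=H+T_1$. Step 1 did not use (6). Its bound on $\|T_j\|_F$, together with (9) and Hölder's inequality, gives

$$\sum_{j\ge2}\|T_j\|_F\le r^{-q}\Big(\sum_{i>r}z_i^p\Big)^{1/p}\le\|H\|_F\le\|G\|_F.$$

Lemma 2.3 then yields

$$(1-\delta_{2r})\|G\|_F^2\le-\sum_{j\ge2}\langle\mathcal AH+\mathcal AT_1,\mathcal AT_j\rangle\le\delta_{2r}\big(\|H\|_F+\|T_1\|_F\big)\|G\|_F\le\sqrt2\,\delta_{2r}\|G\|_F^2.$$

Hence $G=0$ and $Z=0$.

For SSR, identify vectors with diagonal matrices and choose an SVD of $Z$ whose terms are diagonal. The RIP is then applied only to diagonal matrices, whose rank is their number of nonzero entries. □
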